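# Which Hybrid Networks Are Tractable? Treewidth and Algebraic Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Lerner and Parr showed that inference in *conditional linear Gaussian (CLG)* networks is NP-hard even on polytrees. Their instances allow the evidence to lie exponentially many standard deviations from a mixture component. We ask which network structures are tractable when this distance is polynomially bounded. The answer depends on treewidth and on a second parameter, the size $q$ of the largest *algebraic loop* among the network's linear equations.

When both parameters are bounded, we compute discrete posteriors to $p$ bits of relative accuracy in time polynomial in $p$, the distance and the input length $N$. We need no assumption on stability, conditioning or small probabilities. Conversely, assume the Exponential Time Hypothesis and let each continuous variable have its own discrete parent. Then, after irrelevant variables are removed, *every* class of structures in which either parameter is unbounded is intractable, even when all means and observations are zero. At any fixed treewidth, the complexity of inference is $N^{\Theta(q)}$.

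## 1 Introduction

Many models in tracking and diagnosis consist of noisy linear equations whose coefficients are selected by discrete events. Such a model is a CLG network. Each instantiation of its discrete variables, called a *hypothesis*, determines a Gaussian, and a query sums over exponentially many hypotheses. The standard exact method [11] can take exponential time even on a chain.

For discrete networks, the structural source of difficulty is treewidth [5, 14]. Lerner and Parr [12] showed that CLGs behave differently, by encoding Subset Sum in the means of a polytree. Their proof uses large numbers, and because it already works on a chain, it hides any distinction between one structure and another. We therefore allow the running time to depend polynomially on a bound $R$ on the Mahalanobis distance between the evidence and each hypothesis, and ask which structures are then tractable. This is one precise form of their closing question about tractable subclasses.

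The answer is a property of the equations. Choose as many equations as there are hidden continuous variables, and solve them by substitution as far as possible. A group of variables that must be solved for simultaneously is an algebraic loop. The parameter $q$ is the size of the largest loop over all choices of equations. It depends on the edge directions and on which variables are observed, and it can be large even when every cycle is short.

The first part of the paper proves lower bounds for networks in which the distance is zero. They hold for each structure individually: any structure with a large loop is hard, and so is any structure whose relevant part has large treewidth. The second part gives an algorithm that is polynomial in all remaining cases. Like the heuristics of [12], it keeps a short list of hypotheses, but it reweights them so as to guarantee a small relative error. We then apply both parts to static and dynamic models.

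We know of no earlier classification of CLG structures. Bounded treewidth is also insufficient for weighted model integration, a different hybrid formalism [17]. For the related problem of quadratic optimization with indicator variables, Bhathena et al. [2] give a bounded-treewidth algorithm whose cost also depends on conditioning, volume growth and a margin. The closest precedent for our loop reduction is Ohsaka's encoding of $k$-Sum in the determinant of an arrowhead matrix [15]. Our algorithm borrows three tools: sums of squared minors over a tree decomposition [4], barycentric spanners [1], and local moment-preserving recombination [13]. The new ingredient is Lemma 6, which shows that small loops leave only polynomially many substantially different partial hypotheses.

## 2 Preliminaries

In a CLG network, discrete variables have only discrete parents. Each continuous variable $V$ is scalar and satisfies

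$$V=a_0+\sum_i a_iV_i+\sigma_V\cdot Normal(0,1),$$

where the $V_i$ are its continuous parents. The numbers $a_0,a_i$ and $\sigma_V>0$ depend on its discrete parents. All conditional probability distributions (CPDs) are explicit tables of rationals written in binary, and coefficients may be zero. The evidence fixes some discrete variables and gives values $y$ to some continuous ones. We write $N$ for the length of the whole input. From now on, a *hypothesis* is an instantiation of all discrete variables that has positive probability and agrees with the discrete evidence.

Suppose that $n$ of the $m$ continuous variables are hidden. Under a hypothesis $h$, the $m$ standardized noise terms form a vector $Ax-b$, where $x\in\mathbb R^n$ lists the hidden values. The rows of $A$ that belong to hidden variables form a triangular matrix with diagonal entries $1/\sigma_V$, so $A$ has rank $n$. Put

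$$D=\det A^{\mathsf T}A,\qquad E=\det\,[A\;b]^{\mathsf T}[A\;b].$$

Then $E/D=\min_x\|Ax-b\|^2$, and integrating over $x$ gives

$$P(h)\,p(y\mid h)=(2\pi)^{-(m-n)/2}\,\omega(h)\,\ell(h),\tag{1}$$

where

$$\omega(h)=P(h)\prod_V\sigma_V^{-1},\qquad \ell(h)=D^{-1/2}e^{-E/(2D)}.$$

The ratio $E/D$ is the squared Mahalanobis distance of $y$ from its mean under $h$. We assume that we are given an integer $R\ge1$ with $E/D\le R^2$ for every hypothesis. One valid choice is any $R$ with $R^2\ge\sum_V\max b_V^2$, each maximum being over the table of $V$. A network is *centered* if all intercepts $a_0$ and all entries of $y$ are zero. In that case $E=0$.

The *equation graph* $F$ is the bipartite graph of possible nonzero entries of $A$. It has a *row* $f_V$ for each continuous variable and a *column* $x_V$ for each hidden one. The row $f_V$ is adjacent to the columns of the hidden parents of $V$. If $V$ is hidden, $f_V$ is also joined to $x_V$ by its *own* edge. The *factor graph* extends $F$ by a vertex for each discrete variable and each discrete CPD, and joins every row and discrete CPD to the discrete variables it mentions. We write $t$ for its treewidth.

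An *assignment* is a matching in $F$ that covers all columns. Given an assignment, draw an arrow from a column $x$ to every other column adjacent to the row matched with $x$. The strongly connected components are the *algebraic loops* of the assignment. Listing them in topological order puts every matrix supported on the edges of the matched rows in block triangular form, with one diagonal block per loop [8]. The **loop size** $q$ is the largest number of columns in a loop of any assignment. (If $n=0$, put $q=1$.)

## 3 Hardness of centered networks

A *structure* is a directed acyclic graph of continuous variables, some marked as observed. A network *on* the structure gives each variable one private discrete parent, its *switch*, which has no parents and any finite domain. A hidden variable with no directed path to an observed one integrates out of (1). We call a structure *reduced* if it has no such variable.

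By *approximate inference* we mean estimating a discrete posterior probability to within a fixed absolute error below $1/2$. The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3SAT on $k$ variables cannot be solved in time $O(2^{\gamma k})$ [10].

In a centered network, a hypothesis is favored when its matrix is nearly singular. Both reductions use this fact in the same way. A *design* gives each row a finite list of rational vectors supported on its edges, with nonzero entries on its own edge if it has one. Choosing one vector per row gives a matrix $A$. One vector in one list is marked $*$, and a choice that uses it is *starred*.

**Lemma 1** *Let a design have $K$ choices, each called good or bad, including a good starred choice. Let $0<\epsilon<1$ and $\Lambda\ge1$ be rational, and put $\lambda=\epsilon/(K\Lambda)$. Suppose that for some $Z>0$,*

$$Z\le D^{-1/2}\le\Lambda Z\ \text{ for good choices},\qquad D^{-1/2}\le\lambda^2Z\ \text{ for bad choices}.$$

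*Then we can construct in polynomial time a centered network on the structure in which $P(*\mid y)\le\epsilon$ if some good choice is unstarred, and $P(*\mid y)\ge1-\epsilon$ otherwise.*

**Proof:** Let each switch select a vector from its row's list. For a hidden variable with own entry $a$, take $\sigma_V=1/|a|$ and divide the other entries by $-a$ to obtain the coefficients. For an observed variable, take $\sigma_V=1$ and negate the entries. Give observed parents coefficient zero. This realizes every row up to sign.

Make the prior of each switch value proportional to its $\sigma_V$, with an extra factor $\lambda$ for $*$. By (1), the posterior is proportional to $\lambda D^{-1/2}$ on starred choices and to $D^{-1/2}$ on the others. The starred mass lies between $\lambda Z$ and $\lambda K\Lambda Z=\epsilon Z$. The unstarred mass is at least $Z$ if it includes a good choice, and at most $K\lambda^2Z\le\epsilon\lambda Z$ otherwise. ∎

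**Theorem 2** *Assume ETH. There are absolute constants $c>0$ and $q_0$ such that, on every fixed structure with loop size $q\ge q_0$, approximate inference in centered networks cannot be done in time $O(N^{cq})$.*

*Without any assumption, the problem is NP-hard on every family from which a structure and an assignment with a loop of size at least $k$ can be constructed in time polynomial in $k$. Switches with at most three values suffice for this.*

**Proof:** We are given $q\ge2$ lists of integers, and must decide whether one can choose $s_i$ from the $i$-th list so that $\sum s_i=0$. Let $M$ exceed the sum of the largest absolute values in the lists. Add a dummy entry $M$ to each of the first $q-1$ lists, and a dummy $-(q-1)M$ to the last. Mark the first dummy $*$, and call a choice good if its sum is zero. The good choices are exactly the all-dummy choice and the original solutions.

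Take an assignment with a loop $x_1,\dots,x_q$, matched to rows $f_1,\dots,f_q$. Let $L$ be the Laplacian of its arrows. Thus $L_{ij}=-1$ if $x_i\to x_j$, the other off-diagonal entries are zero, and every row sums to zero. In particular $\det L=0$. By the directed matrix-tree theorem, the minor $T_i$ obtained by deleting row and column $i$ counts the spanning trees directed toward $x_i$. Strong connectivity gives $T_i\ge1$.

Let $\Lambda=4$, define $\lambda$ as in Lemma 1, and put $\kappa=\lambda^2/4$. Write $s_1'=s_1+\kappa$ and $s_i'=s_i$ for $i>1$. On the rows and columns of the loop, use the matrix

$$L_s=L+\delta\,\mathrm{diag}(s_1'/T_1,\dots,s_q'/T_q).$$

Its $i$-th row depends only on $s_i$. Put $1$ on the remaining edges of the assignment and zero everywhere else. Then $D=(\det L_s)^2$. Expanding in $\delta\le1$ gives

$$\Big|\det L_s-\delta\Big(\kappa+\sum_i s_i\Big)\Big|\le C\delta^2,$$

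for a computable integer $C\ge1$ with polynomially many bits. Take $\delta=\kappa/(4C)$. Then $\sqrt D\in[\tfrac34\delta\kappa,\tfrac54\delta\kappa]$ for good choices, and $\sqrt D\ge\frac{11}{16}\delta$ for bad ones.

Finally, replace every zero own entry by $\xi>0$. As $D$ is a polynomial in $\xi$ with coefficients of polynomial bit length, a $\xi$ of polynomial bit length changes every $D$ by at most $(\delta\kappa)^2/4$. Now $\sqrt D\in[\delta\kappa/2,2\delta\kappa]$ for good choices, and $\sqrt D\ge\delta/2$ for bad ones. Lemma 1 applies with $Z=1/(2\delta\kappa)$. With $\epsilon$ small enough, approximate inference decides the instance.

Given a Subset Sum instance with $k$ numbers, split them evenly into $q$ groups, list the subset sums of each group, and subtract the target from the first list. If $q\ge k$, each list has at most three entries including its dummy, which proves NP-hardness.

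Under ETH, Subset Sum on $k$ numbers of $O(k)$ bits cannot be solved in time $O(2^{\gamma k})$ for some $\gamma>0$. This follows from sparsification [10] and the textbook reduction from 3SAT. On a fixed structure, our construction has size and running time $2^{c_0k/q}k^{O(1)}$, with $c_0$ absolute. Taking $c=\gamma/(2c_0)$ and $q_0\ge1/c$ proves the first statement. ∎

Large treewidth needs a separate argument. The switches are independent, so constraints between them must be imposed through the determinant, possibly with just one observed variable.

**Theorem 3** *Assume ETH. For every $c$ there is a $t_0$ such that, on every fixed reduced structure whose equation graph has treewidth at least $t_0$, approximate inference in centered networks cannot be done in time $O(N^c)$.*

**Proof:** By the excluded grid theorem [16], $F$ contains a 2-connected subgraph $W$ of maximum degree three whose treewidth tends to infinity with $t_0$. Let $\Gamma$ be the graph on the columns of $W$ in which two columns are adjacent if they have a common neighbor in $W$. The neighborhood of each row of $W$ is a clique of $\Gamma$, so $\mathrm{tw}(\Gamma)\ge\mathrm{tw}(W)-1$.

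We use Marx's theorem [14] in the form of [6, Theorem 2.7]. Under ETH, there is an absolute $\alpha>0$ such that for no fixed $\Gamma$ of treewidth $w\ge2$ can binary constraint satisfaction problems with constraint graph $\Gamma$ and domain size $k$ be decided in time $O(k^{\alpha w/\log w})$. Fix such an instance.

We first enlarge $W$ to accommodate the own entries. Since the structure is reduced, we can choose a child for every hidden variable. Starting from $H=W$, apply two rules until nothing changes:

- For each row $f_V$ of $H$ with $V$ hidden, add $x_V$ and the own edge.
- For each column of $H$ outside $W$, add the row of its chosen child and the edge to that row.

Columns outside $W$ have degree two in $H$. Each row is adjacent in $H$ to at most four columns of $W$.

Let $C$ be the maximal 2-connected subgraph of $H$ containing $W$. Every edge of $H$ at a column of $C$ belongs to $C$. For a column outside $W$, this follows from its degree. At a column of $W$, the only possible extra edge is the own edge. Tracing the construction backward shows that this edge ends a path starting at a row of $W$, and such a path lies in $C$.

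Next choose integer labels on the edges of $C$ so that the labels at each vertex sum to zero, but no nonempty proper subset of them does. Such labels exist. For any one subset, some cycle passes through the vertex using one edge inside the subset and one outside it, and we can label that cycle alternately $\pm1$. Hence we need only avoid finitely many proper rational subspaces. Label the two edges at each column of $H$ outside $C$ by $1$ and $-1$.

These labels form a fixed matrix $A_0$ on the rows of $H$, with nonzero own entries. If $\chi$ is the indicator vector of the columns of $C$, then

$$\mathbf 1^{\mathsf T}A_0=0,\qquad A_0\chi=0.$$

We now define the design. Each row of $H$ chooses a value for each column of $W$ adjacent to it in $H$. It may choose a dummy value for all of them, or ordinary values satisfying all constraints among them. Mark the dummy choice of one row of $W$ with $*$. A choice is good if the rows agree at every column. Since $W$ is connected, the good choices are the all-dummy choice and the solutions of the instance.

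Number the pairs (column $x$ of $W$, value $a$) by distinct integers $i(x,a)=O(k)$, and fix an integer $\beta>\sum_{f,x}|A_0[f,x]|$. When row $f$ chooses $a$ for $x$, multiply $A_0[f,x]$ by $1+\delta\beta^{i(x,a)}$. Write the resulting matrix as $A_0+\delta A_1$, and let $r=\mathrm{rank}\,A_0$.

A good choice only rescales columns, so it has rank $r$. For a bad choice, consider

$$\mathbf 1^{\mathsf T}A_1\chi=\sum_{x,a}\beta^{i(x,a)}\sum_{f\text{ chooses }a\text{ for }x}A_0[f,x].$$

Some inner sum is nonzero, and all are integers of absolute value below $\beta$. The total is therefore nonzero. Take a nonsingular $r\times r$ submatrix $A_0'$ of $A_0$. Apply $A_0+\delta A_1$, as a bilinear form, to the corresponding coordinate vectors together with $\mathbf 1$ on the left and $\chi$ on the right. The resulting determinant of order $r+1$ is

$$\delta\,(\mathbf 1^{\mathsf T}A_1\chi)\det A_0'+O(\delta^2).$$

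This polynomial has integer coefficients of $O(k)$ bits. So a single $\delta=2^{-O(k)}$ gives rank greater than $r$ for every bad choice.

Give each row outside $H$ the entry $\xi\le1$ on its own edge, if it has one, and zeros elsewhere. The full matrix has rank $n$. By the Cauchy–Binet formula, $D$ is a polynomial in $\xi^2$ with nonnegative coefficients, whose lowest term has degree $n-\mathrm{rank}(A_0+\delta A_1)$. For some $\Lambda=2^{O(k)}$, the nonzero coefficients are at least $1/\Lambda$ and sum to at most $\Lambda$. Put $Z=\xi^{-(n-r)}\Lambda^{-1/2}$. Good choices have $D^{-1/2}\in[Z,\Lambda Z]$, and bad ones have $D^{-1/2}\le\xi\Lambda Z$. Lemma 1 applies with $\xi=\lambda^2/\Lambda$.

Each list has at most $k^4+1$ vectors, with entries of $O(k)$ bits. The construction therefore has size and running time $O(k^{c_1})$ with $c_1$ absolute. For large $t_0$, an $O(N^c)$ algorithm contradicts Marx's theorem. ∎

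## 4 An Inference Algorithm

We now return to general CLG networks. Discrete variables may depend on one another and may control several equations.

**Theorem 4** *A deterministic algorithm computes the density of the evidence, and the posterior distribution of any discrete variable, to relative error $2^{-p}$ in time*

$$C_t\,(N^qRp)^{c_t},$$

*where $C_t$ depends only on $t$ and $c_t=2^{O(t)}$. The algorithm does not need to know $q$.*

A posterior probability is a ratio of two evidence densities. By (1), it suffices to approximate $\sum_h\omega(h)\ell(h)$.

### 4.1 Partial hypotheses

Give each vertex of the factor graph a set of *states*. A discrete variable takes a value allowed by the evidence. A row or discrete CPD takes a joint value of the discrete variables it mentions, excluding table entries of probability zero. A column has one state. The weight of a state is the table entry for a discrete CPD, $1/\sigma_V$ for a row, and $1$ otherwise. A labeling by states is *consistent* if adjacent vertices agree. Consistent labelings of the whole graph are the hypotheses, and the product of their weights is $\omega$.

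Fix a partition of the vertices into $\mathrm{In},U,\mathrm{Out}$, with no edge between $\mathrm{In}$ and $\mathrm{Out}$ and with $|U|\le u=t+1$. Fix also a consistent labeling of $U$. We write $d$ for a consistent extension to $\mathrm{In}$, called a *partial hypothesis*, and $e$ for a consistent extension to $\mathrm{Out}$, called a *completion*. Every pair $(d,e)$ gives a hypothesis.

Call an edge of $F$ *outer* if it has an endpoint in $\mathrm{Out}$. The entries of $A$ on outer edges depend only on $e$, and the other entries depend only on $d$. Order both rows and columns with $\mathrm{In}$ first, then $U$, then $\mathrm{Out}$. Below, $J$ ranges over sets of rows and columns in $U$, $S$ over sets of rows in $\mathrm{In}$, and $S'$ over sets of rows in $U\cup\mathrm{Out}$.

Let $v_S(J)$ be the minor of $A$ on $S$, the columns in $\mathrm{In}$, and $J$. It is zero if this submatrix is not square, and an empty minor equals $1$. Write $A$ as the sum of its outer and non-outer parts. When $|S|+|S'|=n$, the expansion of the determinant of a sum into complementary minors gives

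$$\det A_{S\cup S'}=\sum_J v_S(J)\,w_{S'}(J).$$

Here $w_{S'}(J)$ is zero unless the rows of $J$ lie in $S'$. If they do, it is a signed minor of the outer part, taken on

$$\big(S'\cup\{\text{columns in }U\cup\mathrm{Out}\}\big)\setminus J.\tag{2}$$

The sign depends on $S$ only through $|S|=n-|S'|$. If $|S|+|S'|\ne n$, the two submatrices cannot both be square, so every product $v_S(J)w_{S'}(J)$ vanishes. The Cauchy–Binet formula now yields

$$D(d,e)=\sum_{S'}w_{S'}^{\mathsf T}\,G(d)\,w_{S'},\qquad G(d)=\sum_S v_Sv_S^{\mathsf T},\tag{3}$$

where the vectors $w_{S'}$ depend only on $e$.

The matrix $G(d)$ has order at most $2^u$ and entries of $N^{O(1)}$ bits. It can be computed in time $N^{O(u)}$. Indeed, expanding $v_S(J)$ along the rows of $J$ reduces each entry to $N^{O(u)}$ sums of the form $\sum_S\det A[S,I]\det A[S,I']$. Each such sum is a single determinant by Cauchy–Binet.

The same argument applies to $[A\;b]$, with $b$ treated as one more column in $U$. Concatenating the entries of the two matrices proves the following.

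**Lemma 5** *In time $N^{O(u)}$ we can compute a rational vector $g(d)$ of dimension at most $r=5\cdot4^u$ such that, for each completion $e$, both $D(d,e)$ and $E(d,e)$ are linear functions of $g(d)$.*

### 4.2 Grouping partial hypotheses

Lemma 5 holds for the hard networks of Theorem 2 as well. There, a completion can distinguish very close vectors $g(d)$ through cancellation. Small loops limit this ability.

**Lemma 6** *Any list of partial hypotheses can be partitioned into at most $N^{2^{O(u)}q}$ classes, each with a member $d_0$ such that*

$$\tfrac12D(d_0,e)\le D(d,e)\le2D(d_0,e)\tag{4}$$

*for every $d$ in the class and every completion $e$. The time is $C_tN^{O(u)}$ times a polynomial in the length of the list.*

**Proof:** Say that $J$ is *feasible for* $S'$ if its rows lie in $S'$ and the outer edges contain a perfect matching of the set (2). Call $J$ and $J'$ *compatible* if both are feasible for a common $S'$. This property is expressed by a fixed formula that quantifies over vertex and edge sets. By Courcelle's theorem [7], it can be decided in linear time at fixed treewidth. A *clique* is a family of sets $J$ in which all pairs, including equal pairs, are compatible. The support of each $w_{S'}$ is a clique.

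Scan the list. Place $d$ in the class of the first existing center $d_0$ for which

$$\tfrac12G(d_0)_\tau\preceq G(d)_\tau\preceq2G(d_0)_\tau\quad\text{for every clique }\tau.\tag{5}$$

The subscript denotes a principal submatrix, and $\preceq$ is the semidefinite order. If there is no such center, make $d$ a new one. By (3), condition (5) implies (4). It remains to count the centers.

*Ratios.* Suppose that $J,J'$ are compatible and that $v_S(J)$ and $v_S(J')$ are nonzero. We claim that their ratio is, up to sign, a quotient of two products of at most $u$ minors of $A$, each of order at most $q$.

Take $S'$ and matchings $M,M'$ that witness compatibility. A nonzero term of $v_S(J)$, together with $M$, is an assignment with row set $S\cup S'$. Define a square matrix $B$ on these rows. It agrees with $A$ on non-outer edges, equals $1$ on $M$, and is zero elsewhere. Define $B'$ in the same way from $M'$. In both matrices, each row or column in $\mathrm{Out}$ has exactly one nonzero entry. Expanding along them gives

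$$\det B=\pm v_S(J),\qquad \det B'=\pm v_S(J').$$

Both matrices are block triangular with respect to the loops of our one assignment. A loop and its matched rows span a connected subgraph of $F$. So a diagonal block that avoids $U$ lies entirely in $\mathrm{In}$ or entirely in $\mathrm{Out}$. Blocks in $\mathrm{In}$ are the same in $B$ and $B'$, and cancel from the ratio. Blocks in $\mathrm{Out}$ are nonsingular, hence are permutation matrices. At most $u$ blocks meet $U$, and each has order at most $q$. Expanding such a block along its rows and columns in $\mathrm{Out}$ leaves a minor of $A$, up to sign. This proves the claim.

A minor of order at most $q$ is specified by at most $q$ columns and $q$ pairs (row, state). There are at most $N$ of each. Consequently all these ratios, over all $d$ and $S$, lie in one set of size at most $2(N+1)^{4qu}$.

*Directions.* Let $\pi$ be the map that keeps the entries of a matrix at compatible pairs and sets the others to zero. Split the support of $v_S$ into connected components under compatibility. Restrict $v_S$ to a component and scale its first nonzero coordinate to $1$. Call the result a *direction* $z$. Then $\pi(v_Sv_S^{\mathsf T})$ is a nonnegative combination of the matrices $\pi(zz^{\mathsf T})$.

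A direction is determined by its support, a spanning tree of that support, and the ratios along the tree. Thus there are only $N^{2^{O(u)}q}$ directions in total. Their coordinates are ratios of minors of $A$, and so have $N^{O(1)}$ bits.

*Types.* By Carathéodory's theorem for cones, for each $d$ we can fix a representation

$$\pi(G(d))=\sum_i\alpha_i\,\pi(z_iz_i^{\mathsf T}),\qquad\alpha_i>0,$$

with at most $4^u$ linearly independent terms. Cramer's rule gives $|\log\alpha_i|\le2^{O(u)}N^{O(1)}$. Define the *type* of $d$ to be the list of pairs $(z_i,\lfloor\log_2\alpha_i\rfloor)$. There are $N^{2^{O(u)}q}$ types.

On a clique, $\pi$ changes nothing, and each $z_iz_i^{\mathsf T}$ is positive semidefinite. Two partial hypotheses of the same type therefore satisfy (5). Hence distinct centers have distinct types. ∎

Directions and types appear only in the analysis. The algorithm tests (5) directly.

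### 4.3 Shortening a weighted list

We next refine the factor of two in Lemma 6 to any desired accuracy. This is where the bound $R$ enters.

**Lemma 7** *Given partial hypotheses with positive rational weights $\mu(d)$ and an integer $k\ge1$, we can select and positively reweight at most $(N^qRk)^{2^{O(u)}}$ of them so that, for every completion $e$, the sum $\sum_d\mu(d)\ell(d,e)$ changes by a relative error of at most $2^{1-k}$. The time is $C_t(NRk)^{2^{O(u)}}$ times a polynomial in the size of the weighted list.*

**Proof:** Treat each class of Lemma 6 separately. Choose members $d_1,d_2,\dots$ of the class, at most $r$ in number, whose vectors $g(d_j)$ are independent and such that every member satisfies

$$g(d)=\sum_jc_j(d)\,g(d_j),\qquad|c_j(d)|\le2.$$

To find them, start with any basis among the vectors and exchange a vector whenever a coefficient exceeds $2$ in absolute value [1]. Each exchange at least doubles the volume of the basis, so the bit lengths bound the number of exchanges.

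Cut the cube of coefficients into cells of side $\eta=1/(64rR^2)$. Fix a nonempty cell, a member $\bar d$ of it, and a completion $e$. Write $\bar D,\bar E,\bar\ell$ for the values at $(\bar d,e)$. For $d$ in the cell, put $\Delta=c(d)-c(\bar d)$. Lemma 5 gives

$$D(d,e)=\bar D(1+\alpha),\qquad E(d,e)=\bar E+\bar D\beta,$$

where $\alpha$ and $\beta$ are linear forms in $\Delta$. By (4), we have $D(d_j,e)\le4\bar D$, and hence $0\le E(d_j,e)\le4R^2\bar D$. It follows that $|\alpha|\le1/(16R^2)$ and $|\beta|\le1/16$.

Let $\rho=\bar E/\bar D\le R^2$. Then $\ell(d,e)=\bar\ell\,\phi(1)$, where

$$\phi(\zeta)=(1+\zeta\alpha)^{-1/2}\exp\Big(-\frac{\zeta(\beta-\rho\alpha)}{2(1+\zeta\alpha)}\Big).$$

For complex $|\zeta|\le2$, we have $|\zeta\alpha|\le1/8$, and the argument of the exponential has modulus at most $1/7$. So $\phi$ is analytic on this disk, with $1/2\le|\phi|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $k+3$ approximates $\phi(1)$ to within $2^{-k-2}$. This approximation is a polynomial in $\Delta$ of degree at most $k+3$, whose coefficients do not depend on $d$.

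There are at most $(k+4)^r$ monomials in $\Delta$ of degree at most $k+3$, including the constant. Replace the weights in the cell by a basic nonnegative solution of the linear equations that preserve the weighted sum of each monomial. This linear program does not involve $e$, and it leaves at most $(k+4)^r$ positive weights.

Let $\Omega$ be the total weight of the cell. The original sum over the cell is at least $\Omega\bar\ell/2$, and it changes by at most $2\cdot2^{-k-2}\Omega\bar\ell$. The relative error is at most $2^{-k}$.

Finally, round the positive weights up to multiples of the largest power of two not exceeding $2^{-k-2}\Omega/(k+4)^r$. This adds a relative error of at most $2^{-k}$. Each class has at most $(256rR^2)^r$ cells, which gives the size bound. ∎

### 4.4 Passing the lists

**Proof of Theorem 4:** Compute a tree decomposition of width $t$ [3]. Put it in the usual rooted form with $O(tN)$ nodes and empty bags at the root and leaves, where each internal node introduces a vertex, forgets a vertex, or joins two copies of its bag. At a node, $U$ is the bag and $\mathrm{In}$ consists of the other vertices that appear below it.

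For each of the at most $N^u$ consistent labelings of $U$, we store a weighted list of partial hypotheses:

- A leaf stores the empty labeling with weight $1$.
- An introduce node copies the corresponding list of its child.
- A forget node concatenates the child's lists over the consistent states of the forgotten vertex. It records that state in each entry and multiplies by its weight.
- A join node forms all pairs from its children's lists and multiplies their weights.

After each step we apply Lemma 7.

Without Lemma 7, a list would contain every partial hypothesis with its exact weight. We claim that at a node with $j$ nodes in its subtree, the ratio of the stored sum $\sum_d\mu(d)\ell(d,e)$ to the exact sum lies between $(1-2^{1-k})^j$ and $(1+2^{1-k})^j$, for every $e$.

This follows by induction, because all weights are positive. At a forget node, $e$ is also a completion for the child. At an introduce node, $e$ and the state of the new vertex form one. At a join node, $e$ and a partial hypothesis of either child form a completion for the other, so we can replace the two exact lists by the stored lists one at a time.

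Take $k=p+O(\log N)$. At the root we have a weighted list of complete hypotheses, and we evaluate each $\ell(h)$ and the constant in (1) to relative error $2^{-k}$.

It remains to bound the bit lengths. Each stored weight is an integer of $O(k+r\log k)$ bits times a power of two, and its logarithm is within $O(k+r\log k)$ of that of its cell's total weight. Joins multiply weights from disjoint subtrees. The exponents therefore grow only additively over the nodes, and the stated time bound follows. ∎

## 5 Consequences for static networks

Together, the three theorems classify all classes of structures.

**Corollary 8** *Assume ETH. For any class of reduced structures, the following are equivalent:*

1. *The loop size and the treewidth of the equation graph are both bounded on the class.*
2. *Posteriors of switches can be computed to relative error $2^{-p}$ in time polynomial in $N$, $R$ and $p$.*
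3. *Approximate inference in centered networks takes polynomial time.*

**Proof:** Private switches only attach trees to $F$, so Theorem 4 shows that the first statement implies the second. The second implies the third by taking $R=1$. Theorems 2 and 3 show that the third implies the first. ∎

Thus a class that admits even the crudest approximation at zero means also admits exponentially accurate inference whenever $R$ is polynomial. At fixed treewidth, Theorems 2 and 4 also determine the best exponent for centered networks as $\Theta(q)$.

Neither parameter controls the other. Suppose a hidden root $X$ has hidden children $Y_1,\dots,Y_k$, all parents of one observed $Z$. The equation graph has treewidth two and no cycle longer than six. Match $x_X$ to $f_{Y_1}$, match $x_{Y_1}$ to $f_Z$, and match the other columns to their own rows. All columns then form one loop, so this family is NP-hard. If instead $X$ and $Z$ are hidden roots and the $Y_i$ are their observed children, the undirected network is the same but $q\le2$.

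For the other direction, take any graph. Create a hidden variable for each vertex, a hidden root for each edge pointing to its two endpoints, and one observed child of all the vertex variables. Then $F$ contains a subdivision of the graph, so its treewidth can be arbitrarily large. An assignment omits just one row $f_V$. Hidden variables other than $V$ and its descendants must then be matched to their own rows, and they form singleton loops. Hence $q\le3$.

The tractable side includes hierarchical models with any number of cycles. Suppose there are $k\ge1$ global hidden roots and arbitrarily many groups, each with at most $g$ hidden variables and any number of observations. Continuous parents are global or in the same group, and every variable has a private switch, such as an outlier indicator. Then $t\le k+g$. An arrow can enter a group only from a global column matched to one of that group's rows. At most $k$ groups can be entered, so $q\le k(g+1)$.

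Polytrees are the simplest case, with $t\le1$ and $q=1$. This bears on a remark at the end of Section 3 of [12], which sketches a reduction from Subset Product to a polytree with small means and inverse-polynomial variances. Those networks have polynomial $R$, so the reduction cannot work unless P=NP. The sketch needs an inverse-polynomial gap between logarithms of products. A polynomially bounded target guarantees this gap, but also makes Subset Product easy by dynamic programming. Theorems 1 and 2 of [12] are unaffected.

## 6 Consequences for dynamic systems

Consider a switching Kalman filter with scalar states $X_1,\dots,X_T$, one sensor per step, and a Markov chain of modes. Its equation graph is a tree and $t\le4$. Theorem 4 gives the filtered and smoothed mode probabilities in time polynomial in $N$, $R$ and $p$, however unstable the dynamics are.

Now let the sensors share one unknown Gaussian bias. Match the bias to the first sensor, each $X_i$ with $i<T$ to the equation of $X_{i+1}$, and $X_T$ to the last sensor. This gives a loop of size $T+1$. With time-varying parameters, inference is now NP-hard even in the centered case, by Theorem 2.

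That theorem uses long coefficients because it must work on every structure. For a suitable structure, small integers suffice. The construction below adapts Yao's reduction from exact cover to Subset Product [9, problem SP14].

**Theorem 9** *Approximate inference is NP-hard for centered networks with binary discrete variables and a single undirected cycle. This holds even if all noise variances are $1$, all coefficients are polynomially bounded integers, and all table probabilities are $1/3$, $1/2$ or $2/3$.*

**Proof:** Consider an instance of Exact Cover by 3-Sets with $r$ elements and $k$ sets. Assign the first $r$ primes $p_1,\dots,p_r$ to the elements, and let $t_i$ be the product of the three primes of the $i$-th set.

Let $Q_1,\dots,Q_k,B$ be fair bits. Give $B$ a further $g$ observed binary children, each observed value having probability $2/3$ if $B=1$ and $1/3$ otherwise. Let $W_0$ be standard normal, and add independent standard normal noise to each of the equations

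$$W_j=2W_{j-1}\ \ (j\le2g),\qquad U_i=t_i^{Q_i}U_{i-1},\qquad V_j=p_jV_{j-1},\qquad Y=B\,(U_k-V_r).$$

Here $U_0$ and $V_0$ both denote $W_{2g}$. We observe $Y=0$. Given $B=1$ and the $Q_i$,

$$\mathrm{Var}\,Y=\Big(\prod_it_i^{Q_i}-\prod_jp_j\Big)^2\mathrm{Var}\,W_{2g}+\nu,$$

where $\mathrm{Var}\,W_{2g}\ge2^{4g}$ and $1\le\nu\le\nu_{\max}$. The bound $\nu_{\max}$ has polynomially many bits and does not depend on $g$.

The posterior odds of $B=1$ equal $2^g$ times the average of $(\mathrm{Var}\,Y)^{-1/2}$ over the $Q_i$. They are at least $2^{g-k}\nu_{\max}^{-1/2}$ if an exact cover exists, and at most $2^{-g}$ otherwise. A polynomially large $g$ puts the posterior exponentially close to $1$ or $0$. ∎

## 7 Discussion and conclusions

Once the distance of the evidence is counted in the running time, CLG inference has two structural obstacles. One is treewidth, as in discrete networks. The other is a large algebraic loop, which lets many independent switches combine to make a determinant nearly vanish. Under ETH, either one makes a class of structures intractable. When both are absent, a polynomial number of reweighted hypotheses gives the answer to any polynomial number of bits.

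The results have limits. The classification allows a private switch and arbitrary coefficients at every continuous variable. The algorithm handles shared switches too, but restricting the switches or assuming stability may make further structures tractable. The exponent is tight in $q$, whereas our bounds do not determine its dependence on treewidth. Finally, the polynomials are large and we have not tested the algorithm. It remains to be seen how many classes the test (5) produces on real diagnosis models.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[2] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

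[4] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243, 2015.

[5] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proc. UAI*, 2008.

[6] V. Cohen-Addad, É. Colin de Verdière, D. Marx, and A. de Mesmay. Almost tight lower bounds for hard cutting problems in embedded graphs. *J. ACM* 68, 2021. arXiv:1903.08603.

[7] B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.* 85, 1990.

[8] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canad. J. Math.* 10, 1958.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[11] S. L. Lauritzen. Propagation of probabilities, means, and variances in mixed graphical association models. *J. Amer. Statist. Assoc.* 87, 1992.

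[12] U. Lerner and R. Parr. Inference in hybrid networks: Theoretical limits and practical algorithms. In *Proc. UAI*, 2001. arXiv:1301.2288.

[13] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 2012.

[14] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[15] N. Ohsaka. On the parameterized intractability of determinant maximization. In *Proc. ISAAC*, 2022. arXiv:2209.12519.

[16] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

[17] Z. Zeng, P. Morettin, F. Yan, A. Vergari, and G. Van den Broeck. Probabilistic inference with algebraic constraints: Theoretical limits and practical approximations. In *Proc. NeurIPS*, 2020.
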